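# Interactive Effects Panel Data Models with General Factors, Regressors and Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a panel regression with interactive effects in which the errors, like the factors and regressors, may be arbitrarily persistent. A soft version of principal components gives a score whose tails obey one explicit bound. For Gaussian errors with Kronecker covariance, the bound is the same for every sample size, regressor and factor strength, and for every pair of serial and cross-sectional covariance matrices. Inverting the score gives confidence intervals with finite-sample coverage. Nothing has to be known about orders of integration, cointegration or the location of the units. The intervals shrink at the rate $(NT)^{-1/2}$ even in spurious regressions where ordinary principal components is inconsistent, and at the rate $N^{-1/2}T^{-1}$ under cointegration. Under a condition on the bulk of the two spectra, the estimator is asymptotically normal with a closed-form standard error, and its rate extends to a class of non-Gaussian, non-Kronecker errors.

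## 1 Introduction

Interactive effects are a standard way to control for unobserved heterogeneity in panel regressions, and they are usually fitted by the principal components (PC) estimator of Bai (2009). The original theory is for stationary data. Bai, Kao and Ng (2009) admit unit roots in the factors and regressors. Peng, Su, Westerlund and Yang (2021), henceforth PSWY, let both have unknown and differing orders of magnitude, with the aim of freeing the practitioner from pre-testing.

One pre-test remains. PSWY need errors that are stationary and weakly dependent across units, so the regression must be known to cointegrate once the factors are included. In applications such as theirs, on house prices and income, cointegration is itself in doubt. If it fails, PC mistakes idiosyncratic trends for factors (Onatski and Wang, 2021), and Section 4 shows that the slope estimator can be inconsistent. Strong spatial dependence also produces spurious regressions (Müller and Watson, 2024).

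The literature on weak factors keeps a similar restriction. The rates in Zhu (2019), Armstrong, Weidner and Zeleneev (2022), and Chen and Freeman (2026) are for error matrices whose spectral norm is of order $\sqrt N+\sqrt T$. Differencing, as in Bai and Ng (2004) or Ergemen and Velasco (2017), removes persistence of a known form. It does not help with dependence of unknown form among units that have no known ordering. The present paper makes three contributions to this problem.

The first is a method of inference that restricts neither the serial nor the cross-sectional covariance matrix. We construct a score $S$ such that, at the true slope,
$$P\left(|S|>d_f+\tfrac12+x\right)\le 2e^{-x^2/2}\qquad\text{for all }x\ge0,$$
where $d_f$ is the number of factors. The bound involves no other feature of the model. This is perhaps unexpected, because the two matrices have more free parameters than there are observations. Even detecting dependence in one dimension is problematic when the other is unrestricted (Hoff, 2016). Existing dependence-robust methods use weak dependence over time (Hidalgo and Schafgans, 2021), exchangeability or independent clusters (Spector, Barber and Candès, 2025), or independently drawn regressors (Zhang, Ding, Zhou and Wang, 2024).

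The second contribution is to show that this robustness can come at no cost in rate. The interval has length of order $(NT)^{-1/2}$ even if a fixed fraction of the eigenvalues of both matrices is arbitrarily large. By comparison, pooled least squares converges at the rate $N^{-1/2}$ in a spurious panel regression without factors (Phillips and Moon, 1999). If the regression does cointegrate, the rate improves to $N^{-1/2}T^{-1}$, without any test for cointegration. We know of no earlier interval that is valid over this class and attains these rates, even when there are no factors.

The third contribution is a normal limit theory with a feasible standard error. Its bias vanishes when the factors are large enough, so the "blessing" of trending factors found by PSWY has a counterpart for nonstationary errors.

Several ingredients are familiar. Our objective function is a regularized log-determinant, related to Kiefer's (1980) treatment of unrestricted serial covariance and to the rank surrogate of Fazel, Hindi and Boyd (2003). Gaussian integration by parts was applied to Kronecker models with bounded spectra by Hachem et al. (2008). Cheng and Montanari (2024) obtain dimension-free resolvent approximations for independent rows. The passage from a Stein identity to a tail bound follows Chatterjee (2007) and Nourdin and Viens (2009). The new ingredient is Lemma A.1, an exact identity whose terms are bounded by absolute constants for all covariance matrices.

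Section 2 describes the model and procedure. Section 3 gives the assumptions and results, and Section 4 applies them to regressions that may or may not cointegrate. Section 5 concludes. Proofs are in the appendix.

## 2 Model and estimation procedure

The model is $y_{i,t}=x_{i,t}'\beta^0+\gamma_i^{0\prime}f_t^0+\varepsilon_{i,t}$ for $i=1,\dots,N$ and $t=1,\dots,T$. In terms of $N\times T$ matrices,
$$Y=\sum_{j=1}^{d_x}\beta_j^0X_j+\Gamma^0F^{0\prime}+\varepsilon. \tag{2.1}$$
The number of factors satisfies $d_f\le d_{max}$, where $d_{max}$ is known. Otherwise the factors and loadings are arbitrary, and they may be related to the regressors in any way. The parameter of interest is $\beta=\beta_1^0$. We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$.

**Step 1 (Reduction).** Using the regressors only, choose an $N\times n$ matrix $L$ and a $T\times n$ matrix $V$ such that $L'X_1V=I_n$ and $L'X_jV=0$ for $j\ge2$. Put $W(b)=L'YV-bI_n$. Then
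$$W(\beta)=L'\Gamma^0F^{0\prime}V+e,\qquad e=L'\varepsilon V. \tag{2.2}$$
The default choice is as follows. Let $\widetilde X$ be the residual from projecting $X_1$ on the columns of $X_2,\dots,X_{d_x}$. Let $U_xS_xV_x'$ be the part of its singular value decomposition belonging to the $n\le\operatorname{rank}\widetilde X$ largest singular values. Take $L=U_x$ and $V=V_xS_x^{-1}$.

**Step 2 (Initial estimation).** Let $\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of $[W(0)+W(0)']/2$, and let $p=\lfloor n/10\rfloor$. Set
$$\mathcal I_0=[\lambda_{p+1},\lambda_{n-p}],\qquad \widehat\beta_0=\lambda_{\lceil n/2\rceil},\qquad \widehat\sigma=s_{p+1}(W(\widehat\beta_0)).$$

**Step 3 (Soft PC).** For $\eta>0$, let $\widehat\beta(\eta)$ minimize
$$\frac12\sum_{j=1}^n\log\left(1+\frac{s_j(W(b))^2}{\eta^2}\right) \tag{2.3}$$
over $|b-\widehat\beta_0|\le\eta/6$. The derivative of (2.3) is $-S_\eta(b)/\eta$, where
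$$S_\eta(b)=\operatorname{tr}G(W(b)/\eta),\qquad G(W)=W(I+W'W)^{-1}. \tag{2.4}$$
Let $\eta_j=2^j\eta_0$ for $j\in\mathbb Z$, where $\eta_0>0$ depends only on the regressors. The default is $\eta_0=\sqrt n/s_{n-k}(\widetilde X)$ with $k=\lfloor n/60\rfloor$.

The estimator is $\widehat\beta=\widehat\beta(\widehat\eta)$, where $\widehat\eta$ is the smallest $\eta_j\ge6\widehat\sigma$. If $\widehat\sigma=0$, we set $\widehat\beta=\widehat\beta_0$. The confidence interval $\mathcal I$ at level $1-\alpha$ is the convex hull of
$$\{b\in\mathcal I_0:\ |S_{\eta_j}(b)|\le c_j\text{ for all }j\},\qquad c_j=d_{max}+\frac12+\sqrt{2\log\frac{6(1+|j|)^2}{\alpha}}. \tag{2.5}$$

**Remark 2.1.** PC gives weight zero to the leading principal components of the residuals and weight one to the rest. PSWY remove the leading components group by group, in order of magnitude, until a stopping rule applies. The score (2.4) gives a component with singular value $s$ the weight $\eta^2/(\eta^2+s^2)$. It never has to decide whether a large component is a factor or a persistent error.

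**Remark 2.2.** With the default $L$ and $V$ and with $n=T$, applying the same invertible time filter to all variables replaces $W(b)$ by $O'W(b)O$ for an orthogonal $O$. The functions $S_\eta$ are therefore numerically the same in levels, in differences and in fractional differences, provided that the initial observations are kept.

**Remark 2.3.** If $d_x>1$ and $N<d_xT$, the rank of $\widetilde X$ may be small. One can then use $\lfloor N/d_x\rfloor$ of the periods, or exchange the roles of units and periods.

## 3 Assumptions and main results

We write $\|A\|$ and $\|A\|_2$ for the Frobenius and spectral norms, $|\mathcal I|$ for the length of $\mathcal I$, and w.p.a.1 for "with probability approaching one". Let $\mathcal C$ be a sigma-algebra with respect to which the regressors, factors and loadings are measurable.

**Assumption 1 (Errors).** Given $\mathcal C$, $\operatorname{vec}\varepsilon\sim N(0,\Sigma_T\otimes\Sigma_N)$, where $\Sigma_T$ and $\Sigma_N$ are unknown, $\mathcal C$-measurable and positive semidefinite.

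The matrix $\Sigma_T$ can describe any order of integration, explosive episodes or changes in persistence. The matrix $\Sigma_N$ can describe unknown clusters, networks or spatial unit roots. Both may be random and may depend on the regressors, so the errors can be heavy-tailed unconditionally. As in PSWY, the regressors are strictly exogenous.

Assumption 1 does not contain the error assumption of PSWY, who need neither normality nor a Kronecker product. Theorem 3.4 relaxes both requirements. Some structure is unavoidable, since a fully unrestricted covariance would allow $\varepsilon$ to be a random multiple of $X_1$.

**Theorem 3.1 (Finite-sample validity).** *Under Assumption 1, the following hold for all $N$ and $T$.*

*(a) For every $\mathcal C$-measurable $\eta>0$ and every $x\ge0$,*
$$P\left(|S_\eta(\beta)|>d_f+\tfrac12+x\ \middle|\ \mathcal C\right)\le2e^{-x^2/2}.$$

*(b) If $n\ge\max\{20d_{max},\,5\log(9/\alpha)\}$, then $P(\beta\in\mathcal I\mid\mathcal C)\ge1-\alpha$.*

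Thus $d_{max}+3.22$ is a valid 5% critical value for $|S_\eta(b)|$ in every model satisfying Assumption 1. The usual concentration inequalities do not give this. Bounded differences gives a critical value of order $\sqrt n$, and the standard Lipschitz bound involves the largest eigenvalues of the two covariance matrices.

The score has a slope of order $n/\eta$, so a bounded critical value gives a short interval. The relevant noise level is
$$\sigma=s_{p+1}(W(\beta))\le s_{p+1-d_f}(e).$$

**Theorem 3.2 (Precision).** *For every realization of the data, $|\mathcal I|\le4c_j\eta_j/n$ for all $j$ with $\eta_j\ge12\sigma$. Under the conditions of Theorem 3.1 (b), with probability at least $1-\alpha$, we also have $|\widehat\beta-\beta|\le2c_j\eta_j/n$ for all such $j$.*

**Corollary 3.1 (Rate of convergence).** *Suppose that the conditions of Theorem 3.1 (b) hold, that $\alpha$ is fixed, and that the default $L$, $V$ and $\eta_0$ are used. If $s_{k+1}(\Sigma_N)s_{k+1}(\Sigma_T)=O_P(1)$, then*
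$$|\mathcal I|+|\widehat\beta-\beta|=O_P\left(\frac{1+d_{max}}{\sqrt n\,s_{n-k}(\widetilde X)}\right).$$

For $n=\min\{N,T\}$, the singular value $s_{n-k}(\widetilde X)$ is typically at least of order $\max\{\sqrt N,\sqrt T\}$. The rate is then $(1+d_{max})/\sqrt{NT}$. The $k$ largest eigenvalues of $\Sigma_N$ and $\Sigma_T$ play no role. The eigenvalue condition concerns only the length of the interval, and coverage holds whether or not it is met.

The critical value in Theorem 3.1 is conservative. A normal limit is available if the bulk of each spectrum has a common scale. For the rest of this section we argue conditionally on $\mathcal C$ and treat $\mathcal C$-measurable quantities, including $\eta$, as nonrandom. Let $a_j=s_j(L'\Sigma_N^{1/2})$ and $b_j=s_j(V'\Sigma_T^{1/2})$.

**Assumption 2 (Bulk of the spectra).** The number $d_f$ is fixed, $n\to\infty$, and:

(a) for each fixed $\epsilon\in(0,1/2)$, $a_{\lceil\epsilon n\rceil}=O(a_{\lceil n/2\rceil})$ and $b_{\lceil\epsilon n\rceil}=O(b_{\lceil n/2\rceil})$;

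(b) $\sqrt n\,a_{\lceil n/2\rceil}b_{\lceil n/2\rceil}/\eta$ is bounded and bounded away from zero.

Part (a) leaves any vanishing fraction of the largest singular values unrestricted. It allows the profile $(n/j)^d$ generated by integration of any order $d$.

With $G=G(W(b)/\eta)$, define the observable quantities
$$\widehat v(b)=\frac{\|G^2\|^2}{\|G\|^2}\le\frac14,\qquad D(b)=-\eta\,\frac{dS_\eta(b)}{db}.$$
Let $U_fS_fV_f'$ be the compact singular value decomposition of $L'\Gamma^0F^{0\prime}V$, and let $s_f$ be its smallest positive singular value. The size of the errors relative to the factors is measured by
$$\rho=\frac{(\eta+\|U_f'e\|_2)(\eta+\|eV_f\|_2)}{\eta\,s_f},$$
with $\rho=0$ if $L'\Gamma^0F^{0\prime}V=0$.

**Theorem 3.3 (Asymptotic distribution).** *Under Assumptions 1 and 2, there are constants $v_n$ such that $\widehat v(\beta)=v_n+O_P(1/n)$. Suppose that $\liminf v_n>0$. Then there is a random variable $B_n$ with $|B_n|\le d_f\min\{1,\rho\}$ such that*
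$$\frac{S_\eta(\beta)-B_n}{\sqrt{\widehat v(\beta)}}\to_DN(0,1).$$
*If also $\eta\ge12\sigma$ w.p.a.1, then, with $D$ and $\widehat v$ evaluated at $\widehat\beta(\eta)$,*
$$\frac{D\,(\widehat\beta(\eta)-\beta)/\eta-B_n}{\sqrt{\widehat v}}\to_DN(0,1).$$

The standard error is $\eta\sqrt{\widehat v}/D$. It uses no lag window, clusters or distances. The asymptotic 5% critical value for the score is $d_{max}+1.96\sqrt{\widehat v}$, which is at most $d_{max}+0.98$. If the factors are large enough that $\rho\to_P0$, the term $d_{max}$ can be dropped and ordinary $t$-tests have exact asymptotic size.

**Remark 3.1.** The condition on $v_n$ holds if w.p.a.1 three quarters of the singular values of $W(\beta)$ lie within a fixed factor of $\eta$. Half of the singular values of $G^2$ are then bounded away from zero. The condition $\eta\ge12\sigma$ holds w.p.a.1 if the ratio in Assumption 2 (b) is small enough, because $\sigma$ is at most a constant times $\sqrt n\,a_{k+1}b_{k+1}$ w.p.a.1.

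The last result dispenses with normality and with the Kronecker product.

**Assumption 3 (General innovations).** $\varepsilon=\Sigma_N^{1/2}Z\Sigma_T^{1/2}$, where, given $\mathcal C$:

(a) $Z$ and $-Z$ have the same distribution;

(b) $\operatorname{var}(\operatorname{vec}Z)\ge I_{NT}$;

(c) for a fixed $\kappa$, $P(|f(Z)-Ef(Z)|>x)\le2e^{-x^2/\kappa}$ for all $x\ge0$ and all $f$ that are 1-Lipschitz in the Frobenius norm.

Up to scale, this covers all Gaussian errors whose covariance lies between two fixed positive multiples of a Kronecker product. It also covers independent symmetric innovations that have variances bounded away from zero and satisfy a common logarithmic Sobolev inequality, such as uniform ones. Any well-conditioned linear transformation of all $NT$ such innovations is allowed too.

**Theorem 3.4 (Robustness).** *Under Assumptions 2 and 3, there is a constant $C$ such that, uniformly in $x\ge0$,*
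$$P(|S_\eta(\beta)|>d_f+x)\le2e^{-x^2/C}+o(1).$$
*If $\eta\ge12\sigma$ w.p.a.1, then $\widehat\beta(\eta)-\beta=O_P(\eta/n)$.*

The rate is the same as in Theorem 3.3. The constant $C$ depends on the constants in the assumptions, so Theorem 3.4 does not supply a universal critical value.

## 4 Illustration: regressions that may or may not cointegrate

Let $d_x=1$ and $N\ge T\to\infty$, with $d_{max}$ fixed. Suppose that $x_{i,t}=x_{i,t}^0+u_{i,t}$. The $u_{i,t}$ are independent standard Gaussian random walks, and the $x_{i,t}^0$ are arbitrary but independent of them.

Let Assumption 1 hold with $s_{\lfloor T/60\rfloor+1}(\Sigma_N)=O(1)$ and
$$\Sigma_T=\phi(\mathsf L)^{-1}\,\Theta\,\phi(\mathsf L)^{-1\prime}.$$
Here $\mathsf L$ is the $T\times T$ lag matrix, $\Theta$ is a covariance matrix with bounded spectral norm, and $\phi$ is a fixed unknown polynomial with $\phi(0)=1$. Its roots may lie anywhere.

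Let $\mathcal I^*$ be the intersection of two default intervals of level $1-\alpha/2$. One uses $n=T$, and the other uses a fixed $n$ that is admissible in Theorem 3.1 (b).

**Proposition 4.1.**

*(a) Let $x_{i,t}^0=\gamma_i^0f_t^0$ with $f_t^0=t/\sqrt T$ and $\gamma_i^0\sim N(0,1)$, and let the errors be standard Gaussian random walks. Let all loadings and random walks be independent. Then the PC estimator of Bai (2009) is inconsistent for every fixed number of fitted factors.*

*(b) Throughout the model of this section, $P(\beta\in\mathcal I^*)\ge1-\alpha$ and $|\mathcal I^*|=O_P((NT)^{-1/2})$. If $\|\Sigma_N\|_2\|\Sigma_T\|_2=O(1)$, then $|\mathcal I^*|=O_P(N^{-1/2}T^{-1})$.*

The estimator in (a) is the first step of the PSWY procedure. Its failure is a large-$T$ analogue of the fixed-$T$ inconsistency noted by Ahn, Lee and Schmidt (2001).

Neither rate in (b) can be improved over its class of models. To see this, take $x_{i,t}^0=0$ and $\Sigma_N=I_N$, and suppose that the interactive effects and $\Sigma_T$ are known. Generalized least squares is then optimal, with variance $1/\operatorname{tr}(X_1\Sigma_T^{-1}X_1')$. This is of order $1/(NT)$ for random walk errors and $1/(NT^2)$ for white noise.

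## 5 Conclusion

PSWY showed that inference with interactive effects need not depend on the orders of the factors and regressors. This paper shows that it need not depend on the persistence of the errors either, in time or in space. Under a Gaussian Kronecker structure, one critical value serves all designs and sample sizes, and the resulting intervals attain the rates of infeasible generalized least squares in the leading cases.

Three questions remain open. They are the treatment of regressors that are only predetermined, a universal critical value for non-Gaussian innovations, and the best constants in Theorem 3.1.

# Appendix

## A.1 Notation

Let $\langle A,B\rangle=\operatorname{tr}A'B$, and let $M_U=I-UU'$ when $U$ has orthonormal columns. The constant $C$ may change from line to line. For an $n\times n$ matrix $W$, put
$$Q=(I+WW')^{-1},\qquad\widetilde Q=(I+W'W)^{-1},\qquad J=Q^{1/2}W=W\widetilde Q^{1/2}.$$
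Then $\|G\|_2\le1/2$ and
$$G=QW=Q^{1/2}J=J\widetilde Q^{1/2},\qquad Q+JJ'=\widetilde Q+J'J=I. \tag{A.1}$$
For two matrices $W_1$ and $W_2$,
$$G_1-G_2=Q_1(W_1-W_2)\widetilde Q_2-G_1(W_1-W_2)'G_2, \tag{A.2}$$
as is seen by multiplying by $Q_1^{-1}$ on the left and $\widetilde Q_2^{-1}$ on the right. The derivatives in the direction $H$ are
$$\partial_HG=QH\widetilde Q-GH'G,\qquad\partial_HQ=-QHG'-GH'Q,\qquad\partial_H\widetilde Q=-\widetilde QH'G-G'H\widetilde Q. \tag{A.3}$$

We use the standard inequalities $s_{i+j+1}(A+B)\le s_{i+1}(A)+s_{j+1}(B)$ and $s_{i+j+1}(AB)\le s_{i+1}(A)s_{j+1}(B)$. We also use the Fan–Hoffman inequality: the $j$-th largest eigenvalue of $(A+A')/2$ is at most $s_j(A)$. See Bhatia (1997, Chapter III).

## A.2 Outline of the proofs

Lemma A.1 bounds the score in the absence of factors, and Lemma A.2 bounds the effect of the factors. Together they give Theorem 3.1. Lemma A.3 bounds the slope of the score and gives Theorem 3.2. Lemma A.4 shows that $Q$ and $\widetilde Q$ cancel the large eigenvalues of the covariance matrices. It leads to Theorem 3.4 and, through Lemma A.5, to Theorem 3.3.

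## A.3 Auxiliary lemmas

**Lemma A.1.** *Let $W$ be centered Gaussian with $E(W_{ij}W_{kl})=(\Omega_1)_{ik}(\Omega_2)_{jl}$. Let $K$ be nonrandom with $\|K\|_2\le1$, and let $S=\langle K,G(W)\rangle$. There are functions $R$ and $\tau$ of $W$, with $|R|\le1/2$ and $|\tau|\le1$ everywhere, such that for all continuously differentiable $\varphi$,*
$$E[S\varphi(S)]=E[R\varphi(S)]+E[\tau\varphi'(S)]. \tag{A.4}$$
*Consequently, $P(|S|>1/2+x)\le2e^{-x^2/2}$ for $x\ge0$.*

**Lemma A.2.** *Let $\Delta$ have rank $r\ge1$ and compact singular value decomposition $U_fS_fV_f'$. For every $W$:*

*(a) $|\operatorname{tr}G(W+\Delta)-\operatorname{tr}G(W)|\le r$;*

*(b) $|\operatorname{tr}G(W+\Delta)-\operatorname{tr}G(M_{U_f}WM_{V_f})|\le r\min\{1,\ (1+\|U_f'W\|_2)(1+\|WV_f\|_2)/s_r(\Delta)\}$.*

**Lemma A.3.** *We have $|\widehat\beta_0-\beta|\le\sigma$ and $\widehat\sigma\le2\sigma$. If $\eta\ge6\widehat\sigma$, the interval $\{b:|b-\widehat\beta_0|\le\eta/6\}$ contains $\mathcal I_0$, and $D(b)\ge n/2$ on it. If this interval also contains $\beta$, then*
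$$|\widehat\beta(\eta)-\beta|\le2\eta|S_\eta(\beta)|/n.$$

The last two lemmas concern a normalized model. Fix $\epsilon\in(0,1/32]$ and $M\ge1$. Put $\ell=\lfloor\epsilon n\rfloor$ and $h=\lfloor n/4\rfloor$, with $n$ large. Let $A$ and $B$ be diagonal with nonnegative, nonincreasing entries, and let
$$W=AZB/\sqrt n,\qquad s_{\ell+1}(A),\,s_{\ell+1}(B)\le M,\qquad s_h(A),\,s_h(B)\ge1/M, \tag{A.5}$$
where $Z$ is $n\times n$. Write $Z_{[i,j]}$ for its leading $i\times j$ block, and set
$$\xi=1+\frac{\|Z\|_2}{\sqrt n}+\frac{\sqrt n}{s_\ell(Z_{[\ell,h]})}+\frac{\sqrt n}{s_\ell(Z_{[h,\ell]})}.$$

**Lemma A.4.** *Under (A.5), each of $\|AQ^{1/2}\|_2$, $\|B\widetilde Q^{1/2}\|_2$, $\|AGB\|_2$ and $n/\operatorname{tr}(A^2Q)$ is at most $C\xi^4$, where $C$ depends only on $M$.*

**Lemma A.5.** *Let (A.5) hold with independent $N(0,1)$ entries in $Z$. Let $S=\langle K,G\rangle$ with $K$ nonrandom and $\|K\|_2\le1$, and let $v_n=ES^2$. Then:*

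*(a) $Ee^{itS}-e^{-v_nt^2/2}\to0$ for every $t$;*

*(b) $\|GK'G\|^2=v_n\|G\|^2+O_P(1)$;*

*(c) $\|G\|^2\ge n/C$ w.p.a.1.*

## A.4 Proofs of auxiliary lemmas

**Proof of Lemma A.1.** We may assume that $\Omega_1\ne0$. Define the random quantities
$$\delta=\operatorname{tr}(\Omega_1Q)>0,\qquad P=\delta\Omega_2(I+\delta\Omega_2)^{-1},\qquad\Psi=QK(I-P).$$
Then $0\le P\le I$ and $(I-P)\Omega_2=P/\delta$.

Let $H$ be an independent copy of $W$, and let $E_H$ denote expectation over $H$. The functions $\Psi$ and $S$ are bounded and have bounded derivatives. Gaussian integration by parts therefore gives
$$E[\langle\Psi,W\rangle\varphi(S)]=E[\langle\partial_H\Psi,H\rangle\varphi(S)]+E[\langle\Psi,H\rangle\,\partial_HS\,\varphi'(S)]. \tag{A.6}$$
For any matrix $\Phi$ that does not depend on $H$,
$$E_H[H'\Phi H]=\operatorname{tr}(\Omega_1\Phi)\Omega_2,\qquad E_H[H'\Phi H']=\Omega_2\Phi'\Omega_1,\qquad E_H[\langle\Phi,H\rangle H]=\Omega_1\Phi\Omega_2.$$

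By (A.3), $\partial_H\delta=-2\langle Q\Omega_1G,H\rangle$. Hence
$$\partial_H\Psi=-QHG'K(I-P)-GH'QK(I-P)+2\langle Q\Omega_1G,H\rangle\,QK\Omega_2(I-P)^2.$$
Applying the three rules to the three terms in turn gives
$$E_H\langle\partial_H\Psi,H\rangle=-\operatorname{tr}(G'KP)+R,$$
where
$$R=-\delta^{-1}\operatorname{tr}(G'\Omega_1QKP)+2\delta^{-2}\operatorname{tr}(G'\Omega_1Q\Omega_1QKP^2). \tag{A.7}$$
On the left of (A.6), $\langle\Psi,W\rangle=S-\operatorname{tr}(G'KP)$. The term $\operatorname{tr}(G'KP)$ thus cancels. Finally, $\partial_HS=\langle QK\widetilde Q-GK'G,H\rangle$, so (A.4) holds with
$$\tau=\delta^{-1}\operatorname{tr}\big[PK'Q\Omega_1(QK\widetilde Q-GK'G)\big]. \tag{A.8}$$

To bound $R$ and $\tau$, let $\Lambda=Q^{1/2}\Omega_1Q^{1/2}/\delta$. This matrix is positive semidefinite with trace one. Write its spectral decomposition as $\sum_i\nu_iw_iw_i'$. By (A.1),
$$R=-\operatorname{tr}(J'\Lambda Q^{1/2}KP)+2\operatorname{tr}(J'\Lambda^2Q^{1/2}KP^2)=\sum_i\nu_i\,w_i'Q^{1/2}K(2\nu_iP^2-P)J'w_i.$$
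Here $\|2\nu_iP^2-P\|_2\le1$. Also $\|Q^{1/2}w_i\|^2+\|J'w_i\|^2=1$, so the product of these two lengths is at most $1/2$. Hence $|R|\le1/2$.

Next, $QK\widetilde Q-GK'G=Q^{1/2}\,\Xi\,\widetilde Q^{1/2}$, where
$$\Xi=\begin{pmatrix}Q^{1/2}&J\end{pmatrix}\begin{pmatrix}K&0\\0&-K'\end{pmatrix}\begin{pmatrix}\widetilde Q^{1/2}\\J\end{pmatrix}.$$
By (A.1), all three factors have spectral norm at most one. Therefore
$$|\tau|=\big|\operatorname{tr}(\Lambda\,\Xi\,\widetilde Q^{1/2}PK'Q^{1/2})\big|\le\operatorname{tr}\Lambda=1.$$

For the tail bound, let $m(t)=Ee^{tS}$. For $t\ge0$, (A.4) gives $m'(t)\le(1/2+t)m(t)$, so $m(t)\le e^{t/2+t^2/2}$. Markov's inequality with $t=x$ bounds the upper tail by $e^{-x^2/2}$. Replacing $K$ by $-K$ bounds the lower tail. ∎

**Proof of Lemma A.2.** The orthogonal projection on the graph $\{(x,Wx)\}\subset\mathbb R^{2n}$ is
$$\Pi_W=\begin{pmatrix}\widetilde Q&G'\\G&I-Q\end{pmatrix}.$$
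Thus $\operatorname{tr}G(W)=\operatorname{tr}(\mathsf E\,\Pi_W)/2$, where $\mathsf E$ is the orthogonal matrix that exchanges the two blocks of coordinates.

The graphs of $W$ and $W+\Delta$ share the subspace $\mathcal G_0=\{(x,Wx):V_f'x=0\}$, which has dimension $n-r$. So $\Pi_{W+\Delta}-\Pi_W$ is a difference of two projections of rank $r$. This proves (a).

For (b), consider the $n$-dimensional space
$$\mathcal G=\{(x,\ M_{U_f}Wx+U_fy):V_f'x=0,\ y\in\mathbb R^r\},$$
and let $\Pi$ be its projection. It is obtained from the graph of $M_{U_f}WM_{V_f}$ by replacing the orthogonal summand $\{(V_fy,0)\}$ with $\{(0,U_fy)\}$. Neither summand contributes to the off-diagonal blocks. Hence $\operatorname{tr}(\mathsf E\,\Pi)/2=\operatorname{tr}G(M_{U_f}WM_{V_f})$.

Since $\mathcal G\supset\mathcal G_0$, the matrix $\Pi_{W+\Delta}-\Pi$ has rank at most $2r$. The two spaces have equal dimension, so its spectral norm is the largest distance from a unit vector of $\mathcal G$ to the graph of $W+\Delta$. This is at most one.

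A unit vector of $\mathcal G$ has $\|x\|\le1$ and $\|y\|\le1$. Put $w=S_f^{-1}(y-U_f'Wx)$. Then
$$(W+\Delta)(x+V_fw)=M_{U_f}Wx+U_fy+WV_fw.$$
The distance is therefore at most $(1+\|WV_f\|_2)\|w\|$, and $\|w\|\le(1+\|U_f'W\|_2)/s_r(\Delta)$. This proves (b). ∎

**Proof of Lemma A.3.** Apply the Fan–Hoffman inequality to $W(b)$ and $-W(b)$. It shows that, for any $b$, every point of $\mathcal I_0$ lies within $s_{p+1}(W(b))$ of $b$. Taking $b=\beta$ gives $|\widehat\beta_0-\beta|\le\sigma$, and hence $\widehat\sigma\le2\sigma$. Taking $b=\widehat\beta_0$ gives the inclusion of $\mathcal I_0$.

On the stated interval, $s_{p+1}(W(b))\le\widehat\sigma+\eta/6\le\eta/3$. Let $x_j=s_j^2/(\eta^2+s_j^2)$ with $s_j=s_j(W(b))$, so that $x_j\le1/10$ for $j>p$. By (A.3), evaluated at $W(b)/\eta$,
$$D(b)=\operatorname{tr}(Q\widetilde Q)-\operatorname{tr}(G^2).$$
Since $\operatorname{tr}[(I-Q)(I-\widetilde Q)]\ge0$, the first trace is at least $n-2\sum_jx_j$. The second is at most $\|G\|^2=\sum_jx_j(1-x_j)$. Hence
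$$D(b)\ge\sum_j(1-3x_j+x_j^2)\ge0.7(n-p)-p\ge n/2.$$
So (2.3) has second derivative at least $n/(2\eta^2)$ on the interval. Its derivative at $\beta$ is $-S_\eta(\beta)/\eta$, and the last claim follows. ∎

**Proof of Lemma A.4.** Write $[z]_h$ for the first $h$ coordinates of a vector $z$. Given $x$, split $Ax=y_1+y_2$ into its first $\ell$ coordinates and the rest. Then $\|y_2\|\le M\|x\|$ and
$$\|[Z'Ax]_h\|\ge s_\ell(Z_{[\ell,h]})\|y_1\|-\|Z\|_2\|y_2\|.$$
Moreover, $[Z'Ax]_h/\sqrt n=B_{[h,h]}^{-1}[W'x]_h$ and $\|B_{[h,h]}^{-1}\|_2\le M$. It follows that
$$\|Ax\|\le C\xi^2\big(\|x\|+\|B_{[h,h]}^{-1}[W'x]_h\|\big). \tag{A.9}$$

Let $z$ be a unit vector. For $x=Q^{1/2}z$, both $\|x\|$ and $\|W'x\|$ are at most one. Thus $\|AQ^{1/2}\|_2\le C\xi^2$, and by symmetry $\|B\widetilde Q^{1/2}\|_2\le C\xi^2$.

For $x=GBz=J\widetilde Q^{1/2}Bz$, we have $\|x\|\le C\xi^2$ and $W'x=Bz-\widetilde QBz$. The last norm in (A.9) is then at most $1+M\|\widetilde QB\|_2$. Thus $\|AGB\|_2\le C\xi^4$.

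Finally, $s_{2\ell+1}(W)\le M^2\xi$. The sum of any $h$ diagonal entries of $Q$ is at least the sum of its $h$ smallest eigenvalues. Hence
$$\operatorname{tr}(A^2Q)\ge M^{-2}\sum_{i\le h}Q_{ii}\ge\frac{h-2\ell}{M^2(1+M^4\xi^2)}\ge\frac{n}{C\xi^2}.\qquad∎$$

**Proof of Lemma A.5.** For a standard Gaussian $i\times j$ matrix with $2\le i\le j$, Chen and Dongarra (2005) give a bound that implies
$$P(s_i\le t)\le\big(\mathrm e\,t\sqrt j/(j-i+1)\big)^{j-i+1}. \tag{A.10}$$
Also $P(\|Z\|_2>2\sqrt n+t)\le e^{-t^2/2}$. Every fixed moment of $\xi$ is therefore bounded for large $n$. All bounds below are uniform in $K$.

*Concentration.* Call a smooth matrix function $\mathcal M(Z)$ *tame* if $\|\mathcal M\|_2\le C\xi^C$ and its derivative in any direction $H$ has Frobenius norm at most $C\xi^C\|H\|/\sqrt n$. Sums, products and transposes of tame matrices are tame. By the Gaussian Poincaré inequality, a tame matrix satisfies
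$$\operatorname{var}(\operatorname{tr}\mathcal M)=O(1),\qquad\max_{i,j}\operatorname{var}(\mathcal M_{ij})=O(1/n). \tag{A.11}$$

Consider the matrices $A_1QA_2$, $A_1GB_1$ and $B_1\widetilde QB_2$, with $A_1,A_2\in\{I,A\}$ and $B_1,B_2\in\{I,B\}$. Their norms are bounded by Lemma A.4 and (A.1). By (A.3), each derivative is a sum of two terms. In each term, $H/\sqrt n$ or its transpose stands between two matrices from this list or their transposes. So all of them are tame.

Apply Lemma A.1 with $\Omega_1=A^2$ and $\Omega_2=B^2/n$. Then $\delta=\operatorname{tr}(AQA)$, $|\partial\delta|\le C\xi^C\|H\|$ and $\partial P=(\partial\delta/\delta)P(I-P)$. Since $n/\delta\le C\xi^4$, the matrices $(n/\delta)I$ and $P$ are tame too. By (A.7) and (A.8), $nR$ and $n\tau$ are traces of tame matrices.

*Part (a).* The function $R$ is odd in $Z$, so (A.11) gives $ER^2=O(n^{-2})$. It also gives $\operatorname{var}\tau=O(n^{-2})$. By Lemma A.1, $v_n$ is bounded. Taking $\varphi(x)=x$ in (A.4) then shows that $E\tau=v_n+O(1/n)$.

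Now take $\varphi(x)=e^{itx}$. The function $\psi(t)=Ee^{itS}$ satisfies
$$\psi'(t)=-v_nt\,\psi(t)+O((1+|t|)/n),\qquad\psi(0)=1.$$
Integrating proves (a).

*Part (b).* By (A.8),
$$n\tau=\operatorname{tr}(K'\Phi_1K\widetilde QP)-\operatorname{tr}(K'\Phi_2K'GP),\qquad\Phi_1=\frac n\delta QA^2Q,\qquad\Phi_2=\frac n\delta QA^2G.$$
The law of $Z$ is invariant under $Z\mapsto D_1ZD_2$, where $D_1$ and $D_2$ are diagonal sign matrices. This map has the following effects:

- it leaves $\delta$ and the diagonal matrix $P$ unchanged;
- it conjugates $\Phi_1$ and $GG'$ by $D_1$;
- it conjugates $\widetilde QP$ and $G'G$ by $D_2$;
- it multiplies $G$, $GP$ and $\Phi_2$ by $D_1$ on the left and by $D_2$ on the right.

Averaging over the signs gives $v_n=\sum_{i,j}K_{ij}^2EG_{ij}^2$ and
$$nE\tau=\sum_{i,j}K_{ij}^2\,E\big[(\Phi_1)_{ii}(\widetilde QP)_{jj}-(\Phi_2)_{ij}(GP)_{ij}\big].$$
Let $\omega_i=E(\Phi_1)_{ii}$ and $\theta_j=E(\widetilde QP)_{jj}$. These are bounded, and we write $\bar\omega$ and $\bar\theta$ for their averages. The entries of $\Phi_2$ have mean zero, and $\sum K_{ij}^2\le n$. So (A.11) yields
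$$v_n=\sum_{i,j}K_{ij}^2EG_{ij}^2=\frac1n\sum_{i,j}K_{ij}^2\omega_i\theta_j+O(1/n). \tag{A.12}$$

This holds for every $K$ with $\|K\|_2\le1$. Apply it to each of the $n$ cyclic permutation matrices, with the rows outside a given set replaced by zero, and add the results. Since the set is arbitrary, and the same can be done with columns,
$$\sum_i|E(GG')_{ii}-\omega_i\bar\theta|=O(1),\qquad\sum_j|E(G'G)_{jj}-\bar\omega\theta_j|=O(1).$$
In particular, $E\|G\|^2=n\bar\omega\bar\theta+O(1)$.

Return to the given $K$, and note that $\|GK'G\|^2=\operatorname{tr}(K'GG'KG'G)$. The row and column sums of $(K_{ij}^2)$ are at most one. Sign averaging, (A.11) and (A.12) therefore give
$$\begin{aligned}E\|GK'G\|^2&=\sum_{i,j}K_{ij}^2\,E(GG')_{ii}\,E(G'G)_{jj}+O(1)\\&=\bar\omega\bar\theta\sum_{i,j}K_{ij}^2\omega_i\theta_j+O(1)=v_nE\|G\|^2+O(1).\end{aligned}$$
Both squared norms have bounded variance by (A.11). This proves (b).

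*Part (c).* For $2\ell<j\le\lfloor n/8\rfloor$,
$$M^{-2}s_j(Z_{[\lfloor n/8\rfloor,h]})/\sqrt n\le s_j(W)\le M^2\|Z\|_2/\sqrt n.$$
By (A.10), these singular values all lie in $[1/C,C]$ w.p.a.1. There are at least $n/16-1$ of them, which proves (c). ∎

## A.5 Proofs of main results

**Proof of Theorem 3.1.** Condition on $\mathcal C$. The matrix $e$ has the law of $(L'\Sigma_NL)^{1/2}Z(V'\Sigma_TV)^{1/2}$, where $Z$ is $n\times n$ standard Gaussian. By (2.2) and Lemma A.2 (a),
$$|S_\eta(\beta)-\operatorname{tr}G(e/\eta)|\le d_f.$$
Lemma A.1 with $K=I$ proves (a).

For (b), part (a) shows that some inequality in (2.5) fails at $\beta$ with probability at most
$$\sum_{j\in\mathbb Z}\frac{\alpha}{3(1+|j|)^2}<\frac{7\alpha}9.$$

It remains to consider $\mathcal I_0$. Let $n_+(W)$ be the number of positive eigenvalues of $W+W'$. A rank-one change in $W$ leaves its quadratic form unchanged on a hyperplane, and so changes $n_+$ by at most one. If $\beta<\lambda_{p+1}$, it follows that
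$$n_+(e)\ge n-p-d_f\ge0.85n.$$
By symmetry, $En_+(e)\le n/2$. Changing one column of $Z$ changes $n_+(e)$ by at most one. The bounded differences inequality therefore bounds the probability of this event by $\exp(-2\cdot0.35^2n)\le e^{-n/5}\le\alpha/9$. The event $\beta>\lambda_{n-p}$ is treated in the same way. Thus $\beta$ belongs to the set (2.5) with probability at least $1-\alpha$. ∎

**Proof of Theorem 3.2.** If $\widehat\sigma=0$, then $\mathcal I_0=\{\widehat\beta_0\}$ and the claims are immediate. Otherwise, write $\widehat\eta=\eta_i$. By Lemma A.3, $S_{\eta_i}$ has slope at most $-n/(2\eta_i)$ on $\mathcal I_0$. Hence $|\mathcal I|\le4c_i\eta_i/n$. On the event that $\beta$ belongs to (2.5), the same lemma gives $|\widehat\beta-\beta|\le2c_i\eta_i/n$.

If $\eta_j\ge12\sigma$, then $\eta_j\ge6\widehat\sigma$ and so $j\ge i$. The sequence $c_j\eta_j$ is increasing because $c_{j-1}<2c_j$. The result follows. ∎

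**Proof of Corollary 3.1.** With the default choices, $e$ has the law of
$$(U_x'\Sigma_NU_x)^{1/2}Z(V_x'\Sigma_TV_x)^{1/2}S_x^{-1}.$$
Since $3k+d_f\le p$, in this representation
$$\sigma\le s_{3k+1}(e)\le\frac{[s_{k+1}(\Sigma_N)s_{k+1}(\Sigma_T)]^{1/2}\,\|Z\|_2}{s_{n-k}(\widetilde X)}=O_P(\eta_0).$$
Theorem 3.2 gives the bound on $|\mathcal I|$.

The estimator does not depend on $\alpha$. We may therefore apply Theorem 3.2 at an arbitrarily small level $\alpha'$ whenever $n\ge5\log(9/\alpha')$. For the finitely many smaller $n$, use $|\widehat\beta-\beta|\le\sigma+2\widehat\sigma\le5\sigma$. ∎

**Proof of Theorem 3.3.** Let $e^*=M_{U_f}eM_{V_f}$ and
$$B_n=S_\eta(\beta)-\operatorname{tr}G(e^*/\eta).$$
Lemma A.2 (b) gives the bound on $B_n$.

The $j$-th singular value of $M_{U_f}L'\Sigma_N^{1/2}$ lies between $a_{j+d_f}$ and $a_j$, and likewise for $M_{V_f}V'\Sigma_T^{1/2}$. Take singular value decompositions of these two matrices and rescale. By Assumption 2, $e^*/\eta=O_1WO_2'$, where $O_1$ and $O_2$ are orthogonal and $W$ satisfies (A.5) with $\epsilon=1/32$ and standard Gaussian $Z$. With $K=O_1'O_2$,
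$$\operatorname{tr}G(e^*/\eta)=\langle K,G(W)\rangle,\qquad\|G(e^*/\eta)^2\|=\|G(W)K'G(W)\|.$$

The matrix $W(\beta)-e^*$ has bounded rank. By (A.2), so does $G(W(\beta)/\eta)-G(e^*/\eta)$, and its spectral norm is at most one. Replacing $W(\beta)$ by $e^*$ thus changes the numerator and denominator of $\widehat v(\beta)$ by $O(1)$. The first two claims now follow from Lemma A.5.

If $\eta\ge12\sigma$, the interval in Step 3 contains $[\beta-\eta/12,\beta+\eta/12]$. Lemma A.3 gives $(\widehat\beta(\eta)-\beta)/\eta=O_P(1/n)$. The minimizer is therefore interior w.p.a.1, and
$$S_\eta(\beta)=D(\bar b)\,(\widehat\beta(\eta)-\beta)/\eta$$
for an intermediate point $\bar b$.

By (A.3), $G$, $Q$ and $\widetilde Q$ are Lipschitz in $b/\eta$ in spectral norm. So $D$, $\|G^2\|^2$ and $\|G\|^2$ vary by $O_P(1)$ between $\beta$ and $\widehat\beta(\eta)$. Each of them is of exact order $n$, and the last claim follows. ∎

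**Proof of Theorem 3.4.** Assumption 3 is inherited by $U_1'ZU_2$ whenever $U_1$ and $U_2$ have orthonormal columns. As in the preceding proof, we can therefore write $\operatorname{tr}G(e/\eta)=\langle K,G(W)\rangle$. Here $K$ is orthogonal and $W=AZB/\sqrt n$, with $Z$ now an $n\times n$ matrix satisfying Assumption 3 (a)–(c). Condition (A.5) holds for every fixed $\epsilon$, with $M$ depending on $\epsilon$.

We first show that $\xi$ is bounded w.p.a.1. Apply Assumption 3 (c) to $x'Zy$, with $x$ and $y$ in a $1/4$-net of the unit sphere of size $9^n$. A union bound gives $\|Z\|_2\le C_0\sqrt n$ w.p.a.1, where $C_0$ depends only on $\kappa$.

For a unit vector $y\in\mathbb R^\ell$, the 1-Lipschitz function $\|Z_{[\ell,h]}'y\|$ has second moment at least $h$ and variance at most $2\kappa$. Its mean thus exceeds $0.4\sqrt n$ for large $n$. It falls below $0.2\sqrt n$ with probability at most $2e^{-0.04n/\kappa}$.

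Choose $\epsilon\le1/32$ with $\epsilon\log(1+20C_0)\le0.02/\kappa$. A union bound over a $(0.1/C_0)$-net of size $(1+20C_0)^\ell$ gives $s_\ell(Z_{[\ell,h]})\ge0.1\sqrt n$ w.p.a.1. The other block is treated in the same way. Hence the symmetric set $\mathcal Z=\{Z:\xi\le C_0+21\}$ has probability tending to one.

For $Z_1,Z_2\in\mathcal Z$, (A.2) gives
$$\sqrt n\,(G_1-G_2)=Q_1A(Z_1-Z_2)B\widetilde Q_2-G_1B(Z_1-Z_2)'AG_2.$$
By Lemma A.4 and (A.1), the matrices $Q_1A$, $B\widetilde Q_2$, $G_1B$ and $AG_2$ have bounded spectral norm. Since $\|K\|=\sqrt n$, the odd function $\langle K,G\rangle$ is $C$-Lipschitz on $\mathcal Z$.

Extend this function to a $C$-Lipschitz function on all matrices and take the odd part of the extension. The result agrees with $\langle K,G\rangle$ on $\mathcal Z$ and has mean zero. Assumption 3 (c) and Lemma A.2 (a) give the tail bound, and Lemma A.3 gives the rate. ∎

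**Proof of Proposition 4.1.** Consider (a). Let $g=b-\beta$. The residual is
$$y_{i,t}-bx_{i,t}=(1-g)\gamma_i^0f_t^0-gu_{i,t}+\varepsilon_{i,t}.$$
Divide it by $\sqrt T$ and regard it as a step function of $t/T\in[0,1]$. By the law of large numbers, its sample second moment operator converges in probability to
$$\mathcal A_g=(1+g^2)\mathcal K+(1-g)^2f\otimes f.$$
Here $f(w)=w$ and $\mathcal K$ is the covariance operator of Brownian motion. The convergence holds in Hilbert–Schmidt norm, and the traces converge. Both limits are locally uniform in $g$, because the operator is quadratic in $g$.

With $d$ fitted factors, the concentrated sum of squares divided by $NT^2$ therefore converges locally uniformly to a continuous function $q(g)$. This function is the sum of all but the $d$ largest eigenvalues of $\mathcal A_g$.

Let $\Pi$ project on $d$ leading eigenfunctions of $\mathcal A_0$. Then
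$$q(g)\le(1+g^2)\operatorname{tr}[(I-\Pi)\mathcal K]+(1-g)^2\|(I-\Pi)f\|^2,$$
with equality at $g=0$. If $\Pi f=f$, the range of $\Pi$ would be invariant under $\mathcal K$. The function $f(w)=w$ would then be a finite combination of the eigenfunctions $\sin((j-1/2)\pi w)$, which it is not. Hence $q(g)<q(0)$ for small $g>0$, and the minimizer cannot converge to $\beta$.

For (b), coverage follows from Theorem 3.1. For the rates we verify the conditions of Corollary 3.1, using the following fact. If $Z$ is $N\times m$ standard Gaussian, $\Delta$ is nonrandom and $N\ge m+2$, then
$$E\sum_{j\le m}s_j(\Delta+Z)^{-2}\le\frac m{N-m-1}. \tag{A.13}$$
Indeed, the sum equals the sum over columns of the inverse squared distance to the span of the other columns. Each squared distance is conditionally noncentral chi-squared with $N-m+1$ degrees of freedom.

First take $n=T$. Given the $x_{i,t}^0$, the matrix $X_1(I-\mathsf L)'$ has the form $\Delta+Z$, and $\|I-\mathsf L\|_2\le2$. Apply (A.13) to its first $m=T-\lceil k/2\rceil$ columns. At least $k/2$ of their singular values are at most $2s_{T-k}(X_1)$. Since $N-m-1$ is of order $N$, this gives $Es_{T-k}(X_1)^{-2}=O(1/N)$.

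The matrix $\phi(\mathsf L)$ differs by a matrix of bounded rank from a circulant matrix with singular values $|\phi(e^{2\pi ij/T})|$. For large $T$, at most $k/2$ of these fall below some fixed positive constant. Hence $s_{k+1}(\Sigma_T)=O(1)$, and Corollary 3.1 gives the rate $(NT)^{-1/2}$.

Now take $n$ fixed. The singular values of $I-\mathsf L$ are $2\sin[(2j-1)\pi/(4T+2)]$, so the $n$ largest singular values of $(I-\mathsf L)^{-1}$ are of order $T$. Multiply $X_1$ on the right by the corresponding left singular vectors, and divide each column by its singular value. The result has the form $\Delta+Z$ with $n$ columns. By (A.13), $1/s_n(X_1)=O_P(N^{-1/2}T^{-1})$. When $\|\Sigma_N\|_2\|\Sigma_T\|_2=O(1)$, Corollary 3.1 gives the second rate. ∎

## References

Ahn, S. C., Y. H. Lee and P. Schmidt (2001). GMM estimation of linear panel data models with time-varying individual effects. *Journal of Econometrics* 101.

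Armstrong, T. B., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77.

Bai, J., C. Kao and S. Ng (2009). Panel cointegration with global stochastic trends. *Journal of Econometrics* 149.

Bai, J. and S. Ng (2004). A PANIC attack on unit roots and cointegration. *Econometrica* 72.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields* 138.

Chen, K. and H. Freeman (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.

Chen, Z. and J. J. Dongarra (2005). Condition numbers of Gaussian random matrices. *SIAM Journal on Matrix Analysis and Applications* 27.

Cheng, C. and A. Montanari (2024). Dimension free ridge regression. *Annals of Statistics* 52.

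Ergemen, Y. E. and C. Velasco (2017). Estimation of fractionally integrated panels with fixed effects and cross-section dependence. *Journal of Econometrics* 196.

Fazel, M., H. Hindi and S. Boyd (2003). Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *Proceedings of the American Control Conference*.

Hachem, W., O. Khorunzhiy, P. Loubaton, J. Najim and L. Pastur (2008). A new approach for mutual information analysis of large dimensional multi-antenna channels. *IEEE Transactions on Information Theory* 54.

Hidalgo, J. and M. Schafgans (2021). Inference without smoothing for large panels with cross-sectional and temporal dependence. *Journal of Econometrics* 223.

Hoff, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. *Journal of Multivariate Analysis* 152.

Kiefer, N. M. (1980). Estimation of fixed effect models for time series of cross-sections with arbitrary intertemporal covariance. *Journal of Econometrics* 14.

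Müller, U. K. and M. W. Watson (2024). Spatial unit roots and spurious regression. *Econometrica* 92.

Nourdin, I. and F. G. Viens (2009). Density formula and concentration inequalities with Malliavin calculus. *Electronic Journal of Probability* 14.

Onatski, A. and C. Wang (2021). Spurious factor analysis. *Econometrica* 89.

Peng, B., L. Su, J. Westerlund and Y. Yang (2021). Interactive effects panel data models with general factors and regressors. arXiv:2111.11506.

Phillips, P. C. B. and H. R. Moon (1999). Linear regression limit theory for nonstationary panel data. *Econometrica* 67.

Spector, A., R. F. Barber and E. Candès (2025). Mosaic inference on panel data. arXiv:2506.03599.

Zhang, Z., P. Ding, W. Zhou and H. Wang (2024). With random regressors, least squares inference is robust to correlated errors with unknown correlation structure. arXiv:2410.05567.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
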